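# Asynchronous Recommendation Systems with Short-Lived Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the billboard model of recommendation systems, players discover their binary grades for $m$ objects by probing, and publish the results. A player whose taste is shared by an $\alpha$ fraction of the population may need $\Omega(1/\alpha)$ probes to learn its own preferences. We ask whether players who get far fewer probes can still help someone else. Suppose that visitors get $s$ probes each under an oblivious schedule, and that an $\alpha$ fraction of them have the taste of a later newcomer. The other tastes are arbitrary, and $\alpha$ and $s$ are known. If all reports are truthful, there is a threshold at $s=\Theta(\alpha^{-1/2})$. Below it, the newcomer needs $\Omega(m)$ probes to reconstruct its preferences exactly, however many visitors there are. Above it, sufficiently many visitors reduce this cost to $O(1/\alpha)$. For $s$ between the threshold and $1/\alpha$, and visits that do not overlap too much, the total work required of the visitors is $m\cdot2^{\Theta(1/(\alpha s))}$, up to factors polynomial in $\log m$ and $1/\alpha$. If visitors of other tastes may lie, the threshold for such visits moves to $\Theta(1/\alpha)$.

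## 1 Introduction

A recommendation system may see many users who try a handful of products and leave. Such a user cannot expect good recommendations, because the system never finds out what its taste is. The question in this paper is whether its visit is of any use to the others.

We study the question in the asynchronous model of Awerbuch, Nisgav and Patt-Shamir [5]. Each player has an unknown binary grade for each of $m$ objects. An adversarial schedule decides who probes next, the algorithm decides which object is probed, and results are posted on a billboard. The algorithm of [5] lets a group of identical players that makes an $\alpha$ fraction of the probes share the work of finding its preference vector. It relies only on players who make $\Omega(\alpha^{-1}\log^3 m)$ probes, taking the number of players to be $m$.

Some minimum is justified in [5] by the fact that a player may need $\Omega(1/\alpha)$ probes to tell which group it belongs to. That argument concerns the player's own output. It leaves open how many probes a player needs in order to *contribute*.

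**Existing work.** Three lines of research are close to this question.

- *Exact reconstruction.* In [4,5], and in the related download protocols of [3], a participant uses its own probes to determine which reports are right for it. This takes $\Omega(1/\alpha)$ probes per participant. The approximate algorithms of [1,7] have at least this cost too.
- *Short reports.* Meister and Valiant [11] consider workers who report on $s$ items each, of whom an $\alpha$ fraction are correct and the rest adversarial. If $s>\log(1/\alpha)$ and there are sufficiently many workers, a constant number of verified values suffices to recover all but an $\varepsilon$ fraction of the items. This is the closest result we know of. It does not give exact recovery.
- *Partial samples.* Population recovery finds the frequent strings of a distribution from samples with erasures [12,14]. There a sample reveals a fixed fraction of its coordinates. Here the number revealed is independent of $m$.

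**Our contribution.** There are $n$ *visitors*, followed by a *newcomer* who wants to know its preference vector. Let $P$ be the set of visitors who have that vector. Throughout, $0<\alpha\le1/2$, $m\ge2$, and $C$ is a sufficiently large absolute constant. Schedules are oblivious, and algorithms know $n,m,\alpha$ and $s$.

For the lower bounds, call an algorithm *useful* for a schedule if, on every input with $|P|\ge\alpha n$, the newcomer outputs its vector with probability at least $2/3$ after at most $m/4-1$ probes. This is a weak requirement, since $m$ probes suffice with no help at all.

Our first result is that visits become useful at the square root of the length needed for self-identification.

**Theorem 1.** *Suppose that all reports are truthful.*

*(a) Let $s\ge C\alpha^{-1/2}$ and $n\ge m^{C/\sqrt\alpha}$. There is an algorithm such that, whenever at least $\alpha n$ members of $P$ get $s$ steps each, the newcomer finds its vector with probability at least $1-1/m$ using $O(1/\alpha)$ probes.*

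*(b) Let $s\le(32\alpha)^{-1/2}$ and $n\ge16/\alpha$. No algorithm is useful for any schedule that gives each visitor at most $s$ steps.*

Part (a) allows any interleaving of the visits, but needs a huge population. The population can be nearly linear in $m$ if visits are also short in time. Call a visitor *prompt* if it gets $s$ steps before
$$\Delta=\lceil n(\alpha/\log m)^C\rceil$$
further visitors have arrived. In particular, a visitor whose $s$ steps are consecutive is prompt.

**Theorem 2.** *Suppose that all reports are truthful.*

*(a) Let $s\ge C\alpha^{-1/2}$ and $n\ge m(\log m/\alpha)^C\,2^{C/(\alpha s)}$. There is a polynomial-time algorithm such that, whenever at least $\alpha n$ members of $P$ are prompt, the newcomer finds its vector with probability at least $1-1/m$ using $O(1/\alpha)$ probes.*

*(b) Let $s\le1/(400\alpha)$ and $n\ge16/\alpha$. If an algorithm is useful for some schedule that gives each visitor at most $s$ steps, then $ns\ge(m/6)\,2^{\lfloor1/(400\alpha s)\rfloor}$.*

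So for prompt visits above the threshold, the overhead over the ideal $m$ probes is $2^{\Theta(1/(\alpha s))}$, up to factors polynomial in $\log m$ and $1/\alpha$. Consider the regime $\alpha=1/\mathrm{polylog}(m)$ of the main theorem of [5]. There, polylogarithmic overhead requires visits of length
$$\Omega\bigl(\alpha^{-1/2}+1/(\alpha\log\log m)\bigr),$$
and prompt visits of this order of length achieve it.

The square root depends on truthful reporting.

**Theorem 3.** *Suppose that visitors outside $P$ may report false grades.*

*(a) If $s\ge C/\alpha$ and $n\ge m(\log m/\alpha)^C$, the conclusion of Theorem 2(a) holds.*

*(b) Let $s\le1/(2\alpha)-1$ and $n\ge16/\alpha$. No algorithm is useful for any schedule that gives each visitor at most $s$ steps.*

The lower bounds extend to approximate reconstruction. Below the thresholds, a newcomer with $Q$ probes must allow for $\Omega(m/Q)$ errors (Corollary 1). Thus the errors in [11] cannot be removed with reports of logarithmic length. We do not know whether promptness can be dropped from Theorem 2(a), and we have not optimized the polynomial factors.

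The source of the square root is that an average over many visits can evaluate a low-degree polynomial that no single visitor can evaluate. A quantum algorithm identifies one of $L$ known vectors with $O(\sqrt L)$ queries [2,10], and its output probabilities are polynomials of degree $O(\sqrt L)$ [6]. We need a version with controlled coefficients. We build it from the search for a first disagreement used in [10], combined with the blocking idea from degree–weight tradeoffs [8,9]. The tree of object sets comes from [4]. The lower bound uses moment matching, as in [15], with a signed measure on the squares in the style of Špalek's dual polynomial for OR [13]. Our algorithms are classical, and the proofs do not depend on these references.

**Organization.** Section 2 gives the model and two building blocks. Section 3 presents the algorithm and proves part (a) of each theorem. Section 4 proves part (b) of each.

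## 2 Preliminaries

**Model.** Every player $p$ has a fixed vector $v(p)\in\{0,1\}^m$. We write $v^*$ for the vector of the newcomer. A *schedule* is a finite sequence of visitors, fixed independently of the coin tosses. In one step, the scheduled visitor probes an object chosen by the algorithm and posts the result. The choice may depend on the billboard and on coin tosses, which are posted too. A visitor *arrives* at its first step, and we number the visitors $1,\dots,n$ in order of arrival. When the schedule ends, the newcomer probes adaptively and outputs a vector.

**Comments.** The upper bounds assume nothing about how many steps the visitors outside $P$ get, or when. The lower bounds hold even if the algorithm knows the schedule. In Theorem 3, a liar is assigned objects by the algorithm like any other visitor, but the grades it reports may depend arbitrarily on the input and the past. When all visitors get $s$ steps, $|P|/n$ is the density of probes used in [5].

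**Notation.** The restriction of $x$ to a set or sequence $S$ of objects is $x|_S$. The number of ones in a string $a$ is $|a|$, and $e_j$ is the vector whose only one is at object $j$. We write $\log$ for base 2 and $\ln$ for base $e$.

### 2.1 Building Block: Selection

Given a list $V$ that contains its vector, a player repeatedly probes an object on which two remaining members of $V$ differ, and discards those that are wrong. This is SELECT_EXACT of [5], and it takes fewer than $|V|$ probes. It therefore suffices for the visitors to produce a list of $O(1/\alpha)$ vectors that contains $v^*$.

### 2.2 Building Block: Tests

A visitor cannot afford to run SELECT_EXACT. We replace it with a procedure whose output is meaningful only on average.

Let $G$ be a set of grade vectors over a common set of objects. An *$(s,\Gamma)$-test* for $G$ is a randomized procedure that probes at most $s$ objects, chosen independently of the answers, and returns a vector $X\in[-\Gamma,\Gamma]^G$. Let $F(x)$ be the expectation of $X$ for a player with vector $x$. We require:

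- **(T1)** $F_u(x)\ge0$ for all $u\in G$, and $\sum_{u\in G}F_u(x)\le1$, for every $x$.
- **(T2)** $F_u(x)\ge1/2$ if $x$ agrees with $u$ on all objects of $u$.

In expectation, then, every player casts at most one vote, and a player whose vector is in $G$ gives at least half a vote to that vector. Property (T1) must hold for all $x$, since the tastes outside $P$ are arbitrary.

**Lemma 1.** *For every integer $d\ge1$ there is a polynomial $A_d(q)=\sum_{r=0}^{2d-2}c_rq^r$ with $A_d(0)=1$, $\sum_r|c_r|\le36^d$, and $0\le A_d(q)\le1/(d^4q^2)$ for $0<q\le1$.*

**Proof:** Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$A_d(q)=\left(\frac{1-T_d(1-2q)}{2d^2q}\right)^2 .$$
Since $T_d(1)=1$ and $T_d'(1)=d^2$, this is a polynomial with $A_d(0)=1$. The bound on $(0,1]$ follows from $|T_d|\le1$ on $[-1,1]$. All roots of $T_d(1-2q)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $T_d(3)\le6^d$, which gives the bound on $\sum_r|c_r|$. ∎

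**Lemma 2.** *If $|G|\le L$ and $s\ge54\sqrt L$, then $G$ has an $(s,\Gamma)$-test with $1\le\Gamma\le L\cdot2^{O(1+L/s)}$.*

**Proof:** Put $b=\min\{L,\lfloor s^2/(54^2L)\rfloor\}\ge1$ and $\lambda=\sqrt{L/b}\ge1$. Then $54b\lambda\le s$ and $\lambda=O(1+L/s)$.

*Paths and blocks.* Build a decision tree whose leaves are the members of $G$, labeling each internal node with an object on which the vectors below it disagree. At each internal node, call the child with more leaves *heavy* and the other *light*, breaking ties arbitrarily. The edges to heavy children partition the nodes into paths, each ending at a leaf.

The *rank* of a path is the number of light edges above it. The top of a path of rank $k$ has at most $L/2^k$ leaves below it, so the path has at most $L/2^k$ nodes. A vector $x$ *exits* at an internal node if its grade for the node's label leads to the light child. Every $x$ also exits at every leaf.

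Cut each path, from the top, into *blocks* of $b$ consecutive nodes, the last one possibly shorter. Call rank $k$ *short* if $2^k\ge\lambda^2$. A path of short rank is a single block. For every other rank put
$$B_k=\lceil\lambda^22^{-k}\rceil\le2\lambda^22^{-k},\qquad d_k=\lceil3\lambda2^{-k/4}\rceil\le4\lambda2^{-k/4},$$
and append empty blocks so that each path of rank $k$ has exactly $B_k$ blocks. Summing a geometric series gives $\sum_kd_k\le26\lambda$.

*The expectations.* A block is *hit* if $x$ exits at one of its nodes. Let $y$ be a node on a path of rank $k$. Let $\chi_y(x)=1$ if $y$ is the first node of its block at which $x$ exits, and $\chi_y(x)=0$ otherwise. Let $\kappa_y(x)$ be the number of hit blocks that precede the block of $y$ on its path. Define
$$h_y(x)=\begin{cases}\chi_y(x)&\text{if $k$ is short,}\\ \chi_y(x)\,A_{d_k}\bigl(\kappa_y(x)/B_k\bigr)&\text{otherwise.}\end{cases}$$

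Each hit block has exactly one node with $\chi_y=1$, and along a path these nodes have $\kappa_y=0,1,2,\dots$ in turn. For a rank that is not short we have $B_k/d_k^2\le\frac29\,2^{-k/2}$, so Lemma 1 gives
$$\sum_{y\text{ on the path}}h_y(x)\le1+\Bigl(\frac{B_k}{d_k^2}\Bigr)^2\sum_{i\ge1}\frac1{i^2}\le1+\frac{2^{-k}}{10}. \tag{1}$$
For a short rank the sum is exactly 1.

The route from the root to a leaf $u$ meets paths of ranks $0,1,\dots,r$. Let $y_0,\dots,y_r$ be its last nodes on these paths, so that $y_r=u$. Put
$$f_u(x)=\prod_{k=0}^rh_{y_k}(x)\ge0 .$$
If $x$ agrees with $u$, then each $y_k$ is the first exit of $x$ on its path, and $f_u(x)=1$. For any $x$, applying (1) from the highest rank down to rank 0 gives
$$\sum_uf_u(x)\le\prod_{k\ge0}\bigl(1+2^{-k}/10\bigr)<2 .$$

*The procedure.* To estimate $h_y(x)$, first compute $\chi_y(x)$ by probing the labels in the block of $y$. If the rank is not short, also draw $2d_k-2$ of the path's $B_k$ blocks, independently and uniformly, and probe their labels. Let $Z_i=1$ if the $i$th block drawn is hit and precedes the block of $y$, and $Z_i=0$ otherwise. With $c_r$ the coefficients of $A_{d_k}$, the quantity
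$$\chi_y(x)\sum_rc_rZ_1\cdots Z_r$$
has expectation $h_y(x)$ and absolute value at most $36^{d_k}$.

The product of independent estimates for $y_0,\dots,y_r$ has expectation $f_u(x)$ and absolute value at most $36^{26\lambda}$. The short ranks cost at most $2b$ probes in total, and the others at most $2b\sum_kd_k\le52b\lambda$. So at most $s$ probes are used.

The test picks $u\in G$ uniformly. It returns $|G|/2$ times this product in coordinate $u$, and 0 elsewhere. Its expectation is $F_u=f_u/2$, which satisfies (T1) and (T2), and we may take $\Gamma=L\cdot36^{26\lambda}$. ∎

## 3 Exact Preference Reconstruction

**The synchronous algorithm.** In [4], the objects are split recursively into halves. For each part, players select their own vector from among the popular vectors for its two halves. Only popular results are passed upward, which keeps the lists short.

**Short visits: main ideas.** We keep the tree and measure popularity by averaging tests. Two obstacles remain.

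First, a test handles only $L=O(1/\alpha)$ candidates, while two lists combine into many more. We divide the candidates into groups of size $L$. Each group receives up to one vote per visitor, so wrong candidates may collect many votes in total. To prevent this, we repeatedly regroup by weight. Successful candidates must then compete with each other.

Second, the members of $P$ may be spread unevenly over the schedule, so no particular period can be trusted to contain them. We therefore never discard a candidate. Weights accumulate over time, and a candidate moves up when its weight reaches a threshold. We will show that few candidates ever move up, and that the correct ones do.

### 3.1 The Algorithm

Assume that $m=2^H$, adding dummy objects of known grade if necessary. Set
$$L=\lceil96/\alpha\rceil,\quad K=\lceil102H/\alpha\rceil,\quad M=K^2,\quad\theta=1+\ln M,\quad R=\lceil100H\theta/\alpha\rceil .$$

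The objects are the leaves of a complete binary tree. We identify a node $I$ with the set of objects below it. Each node has a *list* of vectors over $I$, which only grows. A leaf's list is $\{0,1\}$, and all other lists start empty. An internal node also has a *pool* of weighted candidates. The threshold at height $h$ is $\theta_h=\theta$ for $1\le h<H$, and $\theta_H=H\theta$ at the root.

> **Algorithm LISTS.** For rounds $t=1,\dots,R$, at all internal nodes $I$ in parallel:
>
> (1) Form all concatenations of a vector in the left child's list with a vector in the right child's list. Add each one that has never been in the pool of $I$, with weight $w_u=1/M$.
>
> (2) Sort the pool by decreasing weight and cut it into consecutive *groups* of size $L$, the last one possibly smaller.
>
> (3) Obtain a score $z_u\ge0$ for each candidate $u$. Abort if the scores of some group sum to more than 1.
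>
> (4) Set $w_u\leftarrow w_u(1+z_u-1/L)$. If now $\ln w_u\ge\theta_h$, where $h$ is the height of $I$, move $u$ from the pool to the list of $I$.

At the end, the newcomer runs SELECT_EXACT on the root's list.

Scores come from the visitors. Let $N=\lceil n/R\rceil$ and $J=mM$. *Batch* $t$ consists of the visitors numbered $(t-1)N+1,\dots,tN$, as far as these exist. Round $t$ closes just before the first visitor of batch $t+1$ arrives, or when the schedule ends. Let $V_t$ be the set of visitors of batch $t$ who have taken $s$ steps by then. Lemma 3 below shows that a round has at most $J$ candidates over all nodes, and hence at most $J$ groups. Number these groups in any order.

> **Algorithm VISIT** (for a visitor $p$ of batch $t$).
>
> Pick a number in $\{1,\dots,J\}$ uniformly. If round $t$ has a group with this number, run its $(s,\Gamma)$-test and post the result $X^p$.

When round $t$ closes, the score of a candidate $u$ in group $G$ is computed as follows:
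$$\hat z_u=\frac JN\sum_{p\in V_t\text{ picked }G}X^p_u,\qquad z_u=\max\{0,\ \hat z_u-1/L\}. \tag{2}$$

### 3.2 Analysis

The first two lemmas are deterministic and do not depend on where the scores come from.

**Lemma 3.** *At all times, every list has at most $K$ vectors, at most $M$ vectors have entered each pool, and the root's list has at most $102/\alpha$ vectors.*

**Proof:** We use induction on the height. Leaf lists have size $2\le K$. Let $I$ be an internal node of height $h$. By induction, at most $K^2=M$ vectors ever enter its pool. Define
$$\Phi=\sum_u\ln(1+w_u),$$
where the sum is over all vectors that have entered, and a vector in the list keeps its last weight. The entries increase $\Phi$ by at most 1 in total.

Consider Step 4 in one round, and put $\rho_u=w_u/(1+w_u)<1$. The update increases $\ln(1+w_u)$ by
$$\ln\bigl(1+\rho_u(z_u-1/L)\bigr)\le\rho_u(z_u-1/L).$$
The pool is sorted by $\rho_u$. So the largest $\rho_u$ in any group but the first is at most the average over the preceding group, which has exactly $L$ members. The scores in each group sum to at most 1, and hence
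$$\sum_u\rho_uz_u\le\sum_G\max_{u\in G}\rho_u\le1+\frac1L\sum_u\rho_u .$$
Thus Step 4 increases $\Phi$ by at most 1 per round, and $\Phi\le R+1$ throughout.

Each vector in the list contributes at least $\theta_h$ to $\Phi$, so the list has at most $(R+1)/\theta_h$ members. Finally, $(R+1)/\theta\le102H/\alpha\le K$, which gives both bounds on list sizes. ∎

Say that the scores of round $t$ are *valid at level* $\alpha_t\in[0,1]$ if they sum to at most 1 in each group, and $z_u\ge\alpha_t/2-2/L$ whenever $u=v^*|_I$ is in the pool of a node $I$.

**Lemma 4.** *Suppose that the scores of each round $t$ are valid at level $\alpha_t$, and that $\sum_t\alpha_t\ge\alpha R/4$. Then $v^*$ ends up in the root's list.*

**Proof:** For $0\le z\le1$,
$$\ln(1+z-1/L)\ge\ln(1+z)+\ln(1-1/L)\ge z/2-2/L .$$
So while $v^*|_I$ is in a pool, the logarithm of its weight changes in round $t$ by at least $g_t=\alpha_t/4-3/L$. Put $S_t=g_1+\dots+g_t$. Then $g_t\le1$, and
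$$S_R\ge\alpha R/16-3R/L\ge\alpha R/32\ge3H\theta .$$

Let $\beta_h=\sum_{i=1}^h(\theta_i+\theta)$, so that $\beta_H=(3H-1)\theta\le S_R$. Let $t_h$ be the first $t\ge0$ with $S_t\ge\beta_h$. Since $g_t\le1$, we have $S_t\le\beta_h+1$ for all $t\le t_h$. In particular, $0=t_0<t_1<\dots<t_H\le R$.

We claim that by the end of round $t_h$, every node $I$ of height $h$ has $v^*|_I$ in its list. This is clear for $h=0$. For $h\ge1$, the induction hypothesis shows that $v^*|_I$ enters the pool in some round $t'+1$ with $t'\le t_{h-1}$. If it is still in the pool in round $t_h$, then after that round's update the logarithm of its weight is at least
$$-\ln M+S_{t_h}-S_{t'}\ge-\ln M+\beta_h-\beta_{h-1}-1=\theta_h .$$
It is therefore moved to the list. ∎

From now on, let $\alpha_t=|V_t\cap P|/N$. The sets $V_t$ depend only on the schedule.

**Lemma 5.** *If $n\ge R$ and at least $\alpha n$ members of $P$ are prompt, then $\sum_t\alpha_t\ge\alpha R/4$.*

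**Proof:** A prompt visitor of batch $t$ belongs to $V_t$ unless it is among the last $\Delta-1$ of the batch. For sufficiently large $C$, we have $R(\Delta-1)\le Rn(\alpha/\log m)^C\le\alpha n/2$. Hence $\sum_t|V_t\cap P|\ge\alpha n/2$. The claim follows from $N\le2n/R$. ∎

**Proof of Theorem 2(a):** For sufficiently large $C$ we have $s\ge54\sqrt L$, so Lemma 2 gives tests with $\Gamma\le L\cdot2^{O(1+1/(\alpha s))}$. The assumption on $n$ then ensures that $n\ge R$ and
$$N\ge4J\Gamma^2L^2\ln(4RJm). \tag{3}$$

Condition on the execution up to the arrival of batch $t$. This fixes the groups of round $t$. For a candidate $u$, the expectation of $\hat z_u$ is
$$\bar F_u=\frac1N\sum_{p\in V_t}F_u(v(p)).$$
Moreover, $N\hat z_u$ is a sum of at most $N$ independent terms, each with absolute value at most $J\Gamma$ and second moment at most $J\Gamma^2$. By Bernstein's inequality and (3),
$$\Pr\bigl[|\hat z_u-\bar F_u|>1/L\bigr]\le2\exp\Bigl(-\frac N{4J\Gamma^2L^2}\Bigr)\le\frac1{2RJm}. \tag{4}$$

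There are at most $RJ$ estimates, so with probability at least $1-1/m$ all are within $1/L$ of their expectations. In that case $\bar F_u-2/L\le z_u\le\bar F_u$, where the upper bound uses $\bar F_u\ge0$. By (T1), the scores in a group sum to at most 1. By (T1) and (T2), $\bar F_u\ge\alpha_t/2$ for $u=v^*|_I$. So the scores of every round $t$ are valid at level $\alpha_t$.

By Lemmas 3, 4 and 5, the root's list contains $v^*$ and has at most $102/\alpha$ members. All computations take polynomial time. ∎

**Proof of Theorem 3(a):** Since $s\ge L$, we can use a different procedure in VISIT. The visitor follows a decision tree for its group and returns the indicator vector of the leaf reached. Whatever a liar reports, its result is such an indicator vector. The assumption on $n$ gives (3) with $\Gamma=1$.

For each group $G$, consider the number of members of $V_t$ who pick $G$, and the number of members of $V_t\cap P$ who do. Both depend only on the random choices of group. Apply the bound (4) to these at most $2RJ$ counts. With probability at least $1-1/m$, in every round:

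- $\sum_{u\in G}\hat z_u\le1+1/L$ for each group $G$;
- $\hat z_u\ge\alpha_t-1/L$ for each candidate $u=v^*|_I$.

All $\hat z_u$ are nonnegative. Hence if a group has a positive score, (2) reduces its total by at least $1/L$. The scores are thus valid at level $\alpha_t$, and Lemmas 3, 4 and 5 finish the proof. ∎

**Proof of Theorem 1(a):** Here the visitors probe nonadaptively, and the newcomer runs LISTS afterwards. Let $s_0=\lceil54\sqrt L\rceil\le s$. Lemma 2 gives tests with $s_0$ probes and $\Gamma=2^{O(s_0)}$.

Each visitor probes a uniformly random sequence of $s_0$ objects. Let $V$ be the set of visitors who get at least $s_0$ steps. For a sequence $S$ of $s_0$ objects and a string $a\in\{0,1\}^{s_0}$, define
$$\varphi(S,a)=\frac1n\bigl|\{p\in V:v(p)|_S=a\}\bigr| .$$
Estimate it by $m^{s_0}/n$ times the number of visitors in $V$ who drew $S$ and saw $a$. Let $\varepsilon=1/(2^{s_0}\Gamma L)$. By Hoeffding's inequality, some estimate is off by more than $\varepsilon$ with probability at most
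$$2(2m)^{s_0}\exp(-2n\varepsilon^2/m^{2s_0}).$$
This is at most $1/m$ for $n\ge m^{C/\sqrt\alpha}$. Assume that no estimate is off by more than $\varepsilon$.

Take any group, and pad its test to exactly $s_0$ probes. With coins $\omega$, the test probes a sequence $S_\omega$ and maps the answers $a$ to a result $X(\omega,a)$. Therefore
$$\frac1n\sum_{p\in V}F_u(v(p))=\mathbb E_\omega\sum_a\varphi(S_\omega,a)\,X_u(\omega,a).$$
Let $\hat z_u$ be the right side with $\varphi$ replaced by its estimate. The error is at most $2^{s_0}\Gamma\varepsilon=1/L$, for all groups simultaneously. As in the proof of Theorem 2(a), the scores $z_u=\max\{0,\hat z_u-1/L\}$ are valid at level $\alpha$ in every round. Lemmas 3 and 4 apply. ∎

## 4 Lower Bounds

In the hard inputs, the newcomer likes a single object $j$. The visitors outside $P$ are arranged so that short visits reveal little or nothing about $j$.

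We may assume that each visitor probes exactly $s$ distinct objects. To arrange this, replace any repeated probe or missing step by a probe of a fresh fictitious object, whose answer is ignored. In the constructions below, fictitious objects are treated like any object other than $j$.

Once the algorithm's coins are fixed, the visitors' part of the execution is determined by their *answers* $a=(a_1,\dots,a_n)$, where $a_p\in\{0,1\}^s$. We write $\mathrm{TV}$ for total variation distance.

**Lemma 6.** *Let $n\ge16/\alpha$. For each object $j$, let $\mathcal I_j$ be a random input with $v^*=e_j$ in which each visitor belongs to $P$ independently with probability at least $2\alpha$. Let $\mathcal D_0$ be any distribution on answers. If an algorithm is useful, then for some fixing of its coins, the distributions $\mathcal D_j$ of the answers under $\mathcal I_j$ satisfy*
$$\frac1m\sum_j\mathrm{TV}(\mathcal D_j,\mathcal D_0)\ge\frac13 .$$

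**Proof:** By Chernoff's bound, $|P|\ge\alpha n$ with probability at least $1-e^{-4}$. So for some fixing of the coins, the success probability averaged over $j$ is at least $\frac23(1-e^{-4})>\frac7{12}$.

Given the answers $a$, run the newcomer for at most $m/4-1$ probes, answering 0 to all of them. Let $U(a)$ consist of the objects it probes, together with $i$ if it then outputs $e_i$. Thus $|U(a)|\le m/4$. Success under $\mathcal I_j$ requires $j\in U(a)$, and so
$$\frac7{12}\le\frac1m\sum_j\Pr_{\mathcal D_j}[j\in U(a)]\le\frac14+\frac1m\sum_j\mathrm{TV}(\mathcal D_j,\mathcal D_0).\qquad∎$$

### 4.1 Truthful Visitors

**The inputs.** Let $d\ge1$ be an integer with $32\alpha d^2\le1$. For $0\le i\le d$, put $q_i=16\alpha i^2\le1/2$. Define
$$\sigma_0=2\alpha,\qquad\sigma_i=4\alpha(-1)^i\binom{2d}{d+i}\Big/\binom{2d}{d}\quad(1\le i\le d).$$
For $i\ge1$, let $\nu_i=|\sigma_i|/q_i\le1/(4i^2)$. These numbers sum to less than $1/2$, so $\nu_0=1-\sum_{i\ge1}\nu_i$ exceeds $1/2$. Also $\sum_i|\sigma_i|\le2\alpha+1/4\le1$.

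In $\mathcal I_j$, the vector of each visitor is drawn independently as follows:

1. Draw a level $i$ with probability $\nu_i$.
2. Give each object other than $j$ the grade 1 independently with probability $q_i$.
3. Independently, give $j$ the grade 1 with probability $q_i+\sigma_i/\nu_i$.

The last quantity is a probability: it is $0$ or $2q_i$ for $i\ge1$, and $2\alpha/\nu_0\le1$ for $i=0$. Level 0 alone gives the vector $e_j$ probability $2\alpha$, as Lemma 6 requires.

Let $\mathcal D_0$ be the distribution of the answers when $j$ is treated like every other object. Under $\mathcal D_0$, whatever the algorithm does, the strings $a_p$ are independent with law
$$\pi(c)=\sum_i\nu_iq_i^{|c|}(1-q_i)^{s-|c|}>0 .$$
For $c\in\{0,1\}^{s-1}$, define
$$\tau(c)=\sum_i\sigma_iq_i^{|c|}(1-q_i)^{s-1-|c|},\qquad\gamma=\sum_c|\tau(c)| .$$
Here and below, $0^0=1$.

**Lemma 7.** *For every fixing of the algorithm's coins, $\sum_j\mathrm{TV}(\mathcal D_j,\mathcal D_0)\le2ns\gamma$.*

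**Proof:** Fix the answers $a$. They determine which objects each visitor probes. The execution produces $a$ exactly when each visitor's vector agrees with its answers on those objects. So $\mathcal D_j(a)$ is a product of one probability per visitor.

If $p$ does not probe $j$, its factor is $\pi(a_p)$. If $j$ is its $r$th object, the factor is $\pi(a_p)\pm\tau(a_p^{-r})$, where $a_p^{-r}$ is $a_p$ with position $r$ deleted. Hence
$$\mathcal D_j(a)=\mathcal D_0(a)\prod_p\bigl(1+\varepsilon_{p,j}(a)\bigr),\qquad\text{where}\quad\sum_j|\varepsilon_{p,j}(a)|\le\sum_{r=1}^s\frac{|\tau(a_p^{-r})|}{\pi(a_p)} .$$
All factors are nonnegative, so their product is at least $1-\sum_p|\varepsilon_{p,j}(a)|$. It follows that
$$\mathrm{TV}(\mathcal D_j,\mathcal D_0)=\sum_a\max\{0,\mathcal D_0(a)-\mathcal D_j(a)\}\le\mathbb E_{\mathcal D_0}\sum_p|\varepsilon_{p,j}(a)| .$$
Now sum over $j$. Since $a_p$ has law $\pi$, each of the $ns$ pairs $(p,r)$ contributes at most $\sum_{c\in\{0,1\}^s}|\tau(c^{-r})|=2\gamma$. ∎

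**Lemma 8.** *If $d\ge s$, then $\gamma=0$. If $d\le1/(400\alpha s)$, then $\gamma\le2^{-d}$.*

**Proof:** For $0\le r<d$,
$$\sum_{i=0}^d\sigma_iq_i^r=\frac{2\alpha}{\binom{2d}{d}}\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}(16\alpha i^2)^r=0,$$
because the last sum is, up to sign, the $2d$th finite difference of a polynomial of degree $2r<2d$. The polynomials $q^{|c|}(1-q)^{s-1-|c|}$ have degree $s-1$, which proves the first claim.

For the second claim, expand these polynomials in powers of $q$. Summed over $c$, the absolute values of the coefficients of $q^r$ give the coefficient of $q^r$ in $(q+(1+q))^{s-1}$, which is $\binom{s-1}r2^r$. Powers $r<d$ contribute nothing to $\tau$. For $r\ge d$ we have $|\sum_i\sigma_iq_i^r|\le q_d^r$. Therefore
$$\gamma\le\sum_{r\ge d}\binom{s-1}r(2q_d)^r\le\sum_{r\ge d}\Bigl(\frac{2esq_d}d\Bigr)^r=\sum_{r\ge d}(32e\alpha sd)^r\le\sum_{r\ge d}4^{-r}\le2^{-d}.\qquad∎$$

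**Proof of Theorems 1(b) and 2(b):** By Lemmas 6 and 7, a useful algorithm satisfies $ns\gamma\ge m/6$ for every admissible $d$.

If $s\le(32\alpha)^{-1/2}$, then $d=s$ is admissible and gives $\gamma=0$, a contradiction. This proves Theorem 1(b).

For Theorem 2(b) we may now assume that $s>(32\alpha)^{-1/2}$. Then $d=\lfloor1/(400\alpha s)\rfloor\ge1$ satisfies $32\alpha d^2\le1$. Lemma 8 gives $\gamma\le2^{-d}$, and so $ns\ge(m/6)2^d$. ∎

### 4.2 Liars and Approximate Outputs

**Proof of Theorem 3(b):** In $\mathcal I_j$, each visitor independently draws $r\in\{0,1,\dots,s,\infty\}$, taking each finite value with probability $2\alpha$. This is possible because $2\alpha(s+1)\le1$. The visitor then behaves as follows.

- If $r=0$, it has the vector $e_j$ and is truthful.
- If $1\le r\le s$, it is outside $P$. It reports 1 for its $r$th object unless that object is $j$, and reports 0 for all other objects.
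- If $r=\infty$, it is outside $P$ and always reports 0.

Fix the coins and the answers $a$, and hence the objects that each visitor probes. We compute the probability that visitor $p$ gives the answers $a_p$ on its objects.

Suppose that $a_p$ has a single one, at position $t$. Exactly one value of $r$ fits: $r=0$ if the $t$th object is $j$, and $r=t$ otherwise. The probability is $2\alpha$. A string with two or more ones has probability 0. The zero string takes the remaining probability $1-2\alpha s$.

None of these values depends on $j$. So all $\mathcal D_j$ equal the same product distribution, and Lemma 6 rules out a useful algorithm. ∎

**Corollary 1.** *Let $1\le D\le m/2$ be an integer. Theorems 1(b), 2(b) and 3(b) remain true for a newcomer that only needs an output with fewer than $D/2$ errors, if $m$ is replaced by $\lfloor m/D\rfloor$ in those statements and in the probe budget of a useful algorithm.*

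**Proof:** Given an input with $\lfloor m/D\rfloor$ objects, replace each object by $D$ copies, and give all remaining objects the grade 0. A probe of a copy is simulated by a probe of the original. If the output has fewer than $D/2$ errors, taking the majority over the copies of each object recovers the original vector exactly. ∎
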